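\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}

\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^\intercal}
\newcommand{\eop}{\hfill$\diamond$\medskip}

\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title{The Cost of Accuracy in Linear Differential Games\\ with State Constraints on Both Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper asks how accurately an open-loop zero-sum Stackelberg differential game with state constraints on both players can be replaced by a standard optimal control problem. Feng, Villanueva, and Houska gave a conservative replacement based on ellipsoids and pointed to finer set parameterizations for reducing its conservatism. We determine the cost of any such refinement for linear dynamics, bounded convex Lipschitz data, and fixed state dimension $n$. A conservative finite-precision reformulation that retains all inputs winning with margin $\eps$ needs $\Theta(1/\eps)$ bits of state in the worst case if $n\geq3$. For $n=2$ the order is $\eps^{-1/2}$, up to logarithmic factors. Under the exponential time hypothesis, the logarithm of the time needed to decide the game with margin $\eps$ has the same orders. For each $n\geq2$, a single game in which all constraint sets are centered balls already needs $\Omega(\eps^{-(1-2^{1-n})})$ bits. In contrast, $O(\log(1/\eps))$ bits and polynomial time suffice if only one player has state constraints and the Mayer term is affine.
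\end{abstract}

\section{Introduction}

State constraints have been part of differential game theory since its early days~\cite{Isaacs}. Numerical methods for such games usually compute with sets, for example with viability kernels~\cite{CQS}. For linear systems with convex constraints the reachable sets are convex, and they can be enclosed by means of ellipsoids~\cite{KV}, support functions~\cite{LG}, or polytopes~\cite{HMV}.

Feng, Villanueva, and Houska~\cite{FVH} applied set-based computing to open-loop Stackelberg games in which each player has its own state constraints. Player~1 announces an input and must be safe against every response that respects the constraints of Player~2. Thus, Player~1 can eliminate a dangerous response by making it illegal, which those authors compare to an offside trap. They enclose a backward and a forward reachable tube by ellipsoids and obtain a standard optimal control problem with $O(n^2)$ states, whose feasible inputs are feasible for the game. In their example, which is linear and planar, the bound exceeds the worst-case cost of the computed input by about $2.08$. They name more accurate set parameterizations as the remedy and leave their analysis open.

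One may therefore ask how large a reformulation must be if its conservatism is to be at most $\eps$. Describing an arbitrary convex body in $\mathbb R^n$ to this accuracy takes $\Theta(\eps^{-(n-1)/2})$ bits~\cite{Dudley,Bronshtein}, but this does not answer the question. A reformulation need not describe any reachable set, and it can be tailored to the game. In linear robust optimal control, for instance, the reachable sets can be complicated, and yet the nominal state together with tightened constraints gives an exact reformulation. An exact reformulation by states and costates is also known for constrained linear-quadratic difference games in which the leader's constraints are checked against a unique best response~\cite{GR}.

The closest lower bounds that we know of concern static problems. Linear max-min problems with coupled constraints are strongly NP-hard~\cite{HJS}, and robust linear programs with decision-dependent uncertainty are NP-hard~\cite{NS}; see~\cite{PKGH} for a recent classification. The reduction in~\cite{NS} spends one uncertain coordinate on each clause of a formula. These results do not address games in which all coupling must pass through two or three states moving at bounded speed for a bounded time. Nor do they give a rate in $\eps$ or an unconditional bound on the size of a reformulation.

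The contribution of this paper is the following classification for linear games with bounded, convex, and Lipschitz data. All entries are worst-case orders for fixed $n$, and the tilde hides a factor of at most $\log^{5/2}(1/\eps)$. The lower bounds on time assume the exponential time hypothesis (ETH), whereas those on bits are unconditional.
\begin{center}
\begin{tabular}{lcc}
 & bits of state & time\\ \hline
$n=1$ & $O(\log(1/\eps))$ & polynomial\\
one player constrained, affine Mayer term & $O(\log(1/\eps))$ & polynomial\\
both players constrained, $n=2$ & $\widetilde\Theta(\eps^{-1/2})$ & $2^{\widetilde\Theta(\eps^{-1/2})}$\\
both players constrained, $n\geq3$ & $\Theta(1/\eps)$ & $2^{\Theta(1/\eps)}$
\end{tabular}
\end{center}
The order $1/\eps$ is that of a table listing the whole trajectory of Player~1. From dimension three on, no set parameterization and no number of backward and forward sweeps improves on this table by more than a constant factor in the worst case.

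Section~\ref{sec::setting} defines margins and reformulations. Section~\ref{sec::lower} proves the lower bounds: Theorem~\ref{thm::balls} treats one fixed game whose constraint sets are balls, Theorem~\ref{thm::bits} gives the order $1/\eps$, and Theorem~\ref{thm::time} bounds the running time of arbitrary algorithms. Section~\ref{sec::upper} presents the matching upper bounds and a time-invariant example, and Section~\ref{sec::conclusion} concludes. Three ingredients of the lower bounds are borrowed: fooling sets~\cite{KN}, the removal of independent caps from a ball~\cite{Dudley,Bronshtein}, and the encoding of combinatorial problems in three-dimensional convex bodies~\cite{DG}. Our task is to let Player~1 remove, and later test, sufficiently many caps in bounded time.

\paragraph*{Notation} The Euclidean norm is $|\cdot|$, its closed unit ball is $B$, and $e_1,\dots,e_n$ is the standard basis. A nonempty closed convex set $Z$ has the support function $V[Z](c)=\sup_{z\in Z}c\tp z$ and the signed distance
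\[
\sd(\xi,Z)=\sup_{|c|=1}\ \left(c\tp\xi-V[Z](c)\right).
\]
For $\eps\geq0$, the inequality $\sd(\xi,Z)\leq\eps$ means $\xi\in Z+\eps B$, and $\sd(\xi,Z)\leq-\eps$ means $\xi+\eps B\subseteq Z$. The signed distance is convex in $\xi$ and $1$-Lipschitz in both arguments, where sets carry the Hausdorff metric.

\section{Linear Stackelberg games and their reformulations}
\label{sec::setting}

We consider the games of~\cite{FVH} with linear dynamics
\[
\dot x(t)=Ax(t)+u_1(t)+u_2(t),\qquad x(0)=x_0,\qquad t\in[0,T].
\]
Player~$i$ chooses a measurable input $u_i:[0,T]\to\mathbb U_i\subseteq\mathbb R^n$ and is responsible for the constraint $x(t)\in\mathbb X_i(t)$. Input matrices are absorbed into the sets $\mathbb U_i$. Player~1 moves first and minimizes a Mayer term $m(x(T))$.

\begin{assum}
\label{ass::data}
We have $\|A\|,|x_0|,T\leq L$. The sets $\mathbb U_i$ and $\mathbb X_i(t)$ are nonempty compact convex subsets of $LB$, and the maps $\mathbb X_i$ are $L$-Lipschitz. Alternatively, a player may be unconstrained, $\mathbb X_i\equiv\mathbb R^n$. The function $m$ is convex and $1$-Lipschitz.
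\end{assum}

We fix $n$ and $L\geq6\sqrt n$ and call this class of games $\mathcal G_n$. All implied constants may depend on $n$ and $L$.

\subsection{Winning with a margin}

Given $u_1$, a response $u_2$ is \emph{legal} if $x(t)\in\mathbb X_2(t)$ on all of $[0,T]$. As in~\cite{FVH}, the input $u_1$ is \emph{upper-level feasible} if a legal response exists and every legal response keeps $x(t)\in\mathbb X_1(t)$ on $[0,T]$. The \emph{value} $J$ is the infimum, over these inputs, of the supremum of $m(x(T))$ over legal responses.

\begin{defn}
\label{def::margin}
An input $u_1$ is $\eps$-winning, for $\eps\geq0$, if
\begin{enumerate}
\item[(a)] some response satisfies $\sd(x(t),\mathbb X_2(t))\leq-\eps$ for all $t$, and
\item[(b)] every response with $\sd(x(t),\mathbb X_2(t))\leq\eps$ for all $t$ satisfies $m(x(T))\leq-\eps$ and $\sd(x(t),\mathbb X_1(t))\leq-\eps$ for all $t$.
\end{enumerate}
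A $0$-winning input is called winning.
\end{defn}

Thus, an input is winning if it is upper-level feasible and has nonpositive worst-case cost. It is $\eps$-winning if this remains true after every rule has been shifted by $\eps$ against Player~1.

\subsection{Certificates}

In a standard optimal control problem, the past and the future interact only through the current state and the boundary conditions. The next definition keeps this property and drops all others.

\begin{defn}
\label{def::certificate}
A $b$-bit certificate for a game consists of a grid $0=t_0<\dots<t_K=T$ with steps of at most $T/10$, a set of at most $2^b$ labels, and arbitrary conditions
\[
\mathcal C_0(y_0,y_K)\qquad\text{and}\qquad
\mathcal C_k\left(y_{k-1},y_k,u_1|_{[t_{k-1},t_k]}\right),\quad k=1,\dots,K.
\]
It accepts $u_1$ if some labels $y_0,\dots,y_K$ satisfy all conditions. It is $\eps$-accurate if it accepts every $\eps$-winning input and accepts only winning inputs.
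\end{defn}

The conditions may depend on $\eps$ and on the whole game, and they need not be computable.

\begin{rem}
\label{rem::ocp}
Consider a reformulation with $d$ real states and auxiliary controls $\lambda$,
\begin{equation}
\label{eq::ocp}
\dot y=F(t,y,u_1,\lambda),\qquad H(t,y,u_1,\lambda)\leq0,\qquad G(y(0),y(T))\leq0 .
\end{equation}
The problem in~\cite[Section~4]{FVH}, with its objective required to be nonpositive, has this form. Call~\eqref{eq::ocp} $\eps$-accurate with range $R$ and tolerance $\delta$ if the following holds. First, every $\eps$-winning input extends to a solution with $\|y(t)\|_\infty\leq R$. Second, $u_1$ is winning whenever it extends to a solution that may jump by $\delta$, in the maximum norm, at each of the times $kT/10$, $k=0,\dots,10$. Such jumps are the matching errors of multiple shooting.

Use as labels the cells of side $\delta$ that partition $[-R,R]^d$. Let $\mathcal C_k$ state that a solution on the $k$-th interval joins the two cells, and let $\mathcal C_0$ state that the two cells contain a pair with $G\leq0$. This is an $\eps$-accurate certificate with $b=d\log_2(1+2R/\delta)$. Some limit on precision is needed in any such count, since one exact real number can hold any label.
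\end{rem}

All our bounds on $b$ use the following form of the fooling set argument~\cite{KN}.

\begin{lem}
\label{lem::splice}
Suppose that $2^N$ inputs are $\eps$-winning and coincide on a closed interval of length at least $T/10$. Suppose that, whenever two of them exchange their parts after this interval, at least one of the two new inputs is not winning. Then every $\eps$-accurate certificate has $b\geq N/2$.
\end{lem}

\textbf{Proof.}
The interval contains a node $t_k$. Fix accepting labels for each input. If $2b<N$, two inputs have the same pair $(y_0,y_k)$. Exchanging their controls and labels after $t_k$ preserves all conditions. Both new inputs are then accepted, although one of them is not winning.
\eop

\section{Lower bounds from offside traps}
\label{sec::lower}

All games in this section have $A=0$, $x_0=0$, $T=4$, and $\mathbb U_2=B$. We write $w(t)=\int_0^tu_2$, so that Player~2 chooses an arbitrary $1$-Lipschitz path starting at zero. Without state constraints, the points $w(t)$ fill the ball $tB$. Player~1 can remove a cap from this ball by pushing it briefly out of $\mathbb X_2$. The ball grows at the full speed of Player~2, who can therefore never make up the loss. In this way the reachable set remembers which caps have been removed.

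\subsection{A game with concentric balls}

Consider the game
\begin{equation}
\label{eq::ballgame}
\mathbb U_1=B,\quad \mathbb X_1(t)=\max\{3,t\}B,\quad \mathbb X_2(t)=\max\{1,t,2t-2\}B,\quad m\equiv-1 .
\end{equation}
It does not depend on $\eps$, and all its constraint sets are ellipsoids.

\begin{thm}
\label{thm::balls}
Let $n\geq2$. As $\eps\to0$, every $\eps$-accurate certificate for~\eqref{eq::ballgame} has
\[
b=\Omega\left(\eps^{-(1-2^{1-n})}\right).
\]
\end{thm}

The exponents for $n=2,3,4$ are $1/2$, $3/4$, and $7/8$. The proof needs many points in strictly convex position on a short curve. We place them on a paraboloid, over a grid whose spacings are chosen such that all coordinates contribute equally to the length.

\begin{lem}
\label{lem::points}
Let $n,q\geq2$ be integers, and put $M=q^{2^{n-1}}$, $N=M/q-1$, and $\gamma=1/(144n^3M)$. There are points $a_0=0,a_1,\dots,a_N$ and unit vectors $v_0,\dots,v_N$ in $\mathbb R^n$ such that the closed polygon $a_0a_1\cdots a_Na_0$ has length at most $1/2$ and
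\begin{equation}
\label{eq::exposed}
|a_j-a_i+v_i|\leq1-2\gamma\qquad\text{for all }i\neq j .
\end{equation}
\end{lem}

\textbf{Proof.}
Put $\rho=8n\gamma=1/(18n^2M)$ and $q_k=q^{2^{n-1-k}}$ for $k=1,\dots,n-1$. Since $q_1^2=M$ and $q_k^2=q_{k-1}$, we have
\[
q_1\cdots q_{k-1}\,q_k^2=M\quad\text{for all }k,\qquad q_1\cdots q_{n-1}=M/q .
\]
We index the points by the integer vectors $j\in\prod_k\{0,\dots,q_k-1\}$, in lexicographic order, and define
\[
a_j=\rho\left(q_1j_1,\dots,q_{n-1}j_{n-1},-|j|^2\right).
\]
Because $|i_k^2-j_k^2|\leq2q_k|i_k-j_k|$, these points satisfy
\begin{equation}
\label{eq::step}
|a_i-a_j|\leq3\rho\sum_kq_k|i_k-j_k| .
\end{equation}
Along the closed lexicographic tour, the index $j_k$ has total variation at most $2q_1\cdots q_k$. By~\eqref{eq::step}, the polygon has length at most $6n\rho M\leq1/2$.

Next, let $\nu_i=(2i_1/q_1,\dots,2i_{n-1}/q_{n-1},1)$ and $v_i=\nu_i/|\nu_i|$. Then $|\nu_i|\leq2n$ and $\nu_i\tp(a_i-a_j)=\rho|i-j|^2$. Moreover,~\eqref{eq::step} gives
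\[
|a_i-a_j|^2\leq9n\rho^2M|i-j|^2=\frac{\rho}{2n}|i-j|^2 .
\]
For $i\neq j$ it follows that
\[
|a_j-a_i+v_i|^2\leq1-\frac{\rho}{n}|i-j|^2+\frac{\rho}{2n}|i-j|^2\leq1-4\gamma\leq(1-2\gamma)^2 ,
\]
which is~\eqref{eq::exposed}.
\eop

\textbf{Proof of Theorem~\ref{thm::balls}.}
Choose the largest $q$ for which $\gamma\geq2\sqrt n\,\eps$. Then $M=\Theta(1/\eps)$ and $N=\Theta(\eps^{-(1-2^{1-n})})$. For $S,S'\subseteq\{1,\dots,N\}$ we define an input $u^{S,S'}$ through its integral $p$, so that $x=p+w$.
\begin{itemize}
\item On $[1,2]$, the path $p$ runs along the closed polygon through $a_0$ and the points $a_j$, $j\in S$, in increasing order. From each of these vertices, including $a_0$, it makes $2n$ return trips to the points $a_j\pm\gamma e_k$.
\item On $[3,4]$, it runs along the closed polygon through $a_0$ and the points $a_j$, $j\in S'$, in increasing order.
\item At all other times, $p=0$.
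\end{itemize}
Each of the two closed tours has length at most $1/2+4n\gamma(N+1)\leq1$. Hence they can be traversed with $|\dot p|\leq1$, and $|p|\leq1/2$.

First, we show that $u^{S,S}$ is $\eps$-winning. Condition~(a) holds with $w=0$. Consider a response as in~(b). For $t\leq2$ we have $|x(t)|\leq5/2\leq3-\eps$. For $t\geq2$ and $s\in[1,2]$,
\[
|p(s)+w(t)|\leq|x(s)|+(t-s)\leq t+\eps .
\]
By convexity, $|a+w(t)|\leq t+\eps$ for all $a$ in the convex hull of $p([1,2])$. Owing to the return trips, this hull contains the ball of radius $\gamma/\sqrt n\geq2\eps$ around $p(t)$. Thus, $|x(t)|\leq t-\eps$, as required.

Second, we show that $u^{S,S'}$ is not winning if there is an index $i\in S'\setminus S$. Let
\[
w(t)=(t+\gamma)v_i-a_i\quad\text{for }t\geq1,\qquad w(t)=t\,w(1)\quad\text{for }t\leq1 .
\]
Inequality~\eqref{eq::exposed} with $j=0$ gives $|w(1)|\leq1$, so $w$ is $1$-Lipschitz. For $t\in[1,2]$, the point $p(t)$ lies in the convex hull of the balls $a_j+\gamma B$ with $j\neq i$, and~\eqref{eq::exposed} yields
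\[
|x(t)|\leq(1-2\gamma)+\gamma+(t-1+\gamma)=t .
\]
On $[0,1]\cup[2,3]$ we have $|x(t)|=|w(t)|\leq t$, and on $[3,4]$ we have $|x(t)|\leq t+1/2\leq2t-2$. The response is therefore legal. But at a time $t\in[3,4]$ with $p(t)=a_i$ we have $|x(t)|=t+\gamma$, which violates the constraint of Player~1.

The inputs $u^{S,S}$ vanish on $[2,3]$, and of two distinct sets one is not contained in the other. Lemma~\ref{lem::splice} gives $b\geq N/2$.
\eop

\subsection{Games that encode hypergraph colorings}

With polytopic constraints, Player~1 can remove a new cap every $O(\eps)$ time units, and one decision can remove several distant caps at once. Let $n\geq2$, $0<\eps\leq1/400$, and $e=e_n$. Let $\mathcal T\subseteq[2,3]$ be a finite set of times with mutual distances at least $40\eps$. We regard these times as the vertices of a hypergraph with nonempty edges $E_1,\dots,E_N\subseteq\mathcal T$. A coloring $\sigma:\mathcal T\to\{-1,1\}$ is \emph{proper} if it takes both values on every edge.

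To the edges we assign unit vectors $v_1,\dots,v_N$ with
\begin{equation}
\label{eq::directions}
\alpha_j:=e\tp v_j\in[3/5,4/5],\qquad |v_i-v_j|^2\geq10\eps\quad\text{for }i\neq j .
\end{equation}
There are $\Omega(\eps^{-(n-1)/2})$ such vectors with rational entries of $O(\log(1/\eps))$ bits. Indeed, the map $a\mapsto(2a,1-|a|^2)/(1+|a|^2)$ sends $\{a\in\mathbb R^{n-1}\mid 1/3\leq|a|\leq1/2\}$ to the required part of the sphere without decreasing distances, and it can be applied to a rational grid of mesh $\Theta(\sqrt\eps)$. Now define
\begin{equation}
\label{eq::hypergame}
\begin{aligned}
\mathbb U_1&=[-1/4,1/4]\,e,\\
\mathbb X_1(t)&=\left\{\xi\ \middle|\ \|\xi\|_\infty\leq4+\eps,\ \ |e\tp\xi|\leq\max\{1,t\}+6\eps\right\},\\
\mathbb X_2(t)&=\left\{\xi\ \middle|\ \|\xi\|_\infty\leq6,\ \ |v_j\tp\xi|\leq t+\dist(t,E_j)\ \text{for all }j\right\},\\
m(\xi)&=\max_j|v_j\tp\xi|-4+\eps .
\end{aligned}
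\end{equation}
The right-hand sides in $\mathbb X_2(t)$ are $2$-Lipschitz and at least $2$. Hence $\mathbb X_2(t)\subseteq(1+|t-s|)\mathbb X_2(s)$, and the game belongs to $\mathcal G_n$. A similar scaling covers the \emph{constant-cost variant}, in which $\mathbb X_1(t)$ is intersected with $\{m\leq0\}$ and the Mayer term is replaced by $-1$. In this subsection $p$ is scalar, with $u_1=\dot p\,e$ and $x=pe+w$.

\begin{prop}
\label{prop::encode}
The game~\eqref{eq::hypergame} and its constant-cost variant have the following properties.
\begin{enumerate}
\item If $\sigma$ is proper, then $p(t)=\sum_{\tau\in\mathcal T}\sigma(\tau)\max\{0,5\eps-|t-\tau|/4\}$ defines an $\eps$-winning input.
\item If $u_1$ is winning, then $p$ takes a positive and a negative value on every edge. In particular, a proper coloring exists.
\end{enumerate}
Moreover, if no proper coloring exists, the value of~\eqref{eq::hypergame} is at least $\eps/5$.
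\end{prop}

\textbf{Proof.}
Throughout, $m$ denotes the function in~\eqref{eq::hypergame}. In the first statement, the summands have non-overlapping supports. Thus, $|\dot p|\leq1/4$, $|p|\leq5\eps$, and $p=0$ on $[7/2,4]$. Condition~(a) holds with $w=0$. Every response has $|e\tp x(t)|\leq t+5\eps$ and $|x(t)|\leq4$, so the inequalities defining $\mathbb X_1(t)$ in~\eqref{eq::hypergame} hold with slack $\eps$. To cover both variants, we show that a response as in~(b) has $m(x(t))\leq-\eps$ at all times.

For $t\leq7/2$ this follows from $|x(t)|\leq4-2\eps$. Let $t\geq7/2$, and fix an edge $E_j$ and a sign $s\in\{-1,1\}$. Choose $\tau\in E_j$ with $\sigma(\tau)=s$. Then $s\,v_j\tp x(\tau)\leq\tau+\eps$, and consequently
\[
s\,v_j\tp x(t)=s\,v_j\tp w(t)\leq(\tau+\eps-5\eps\alpha_j)+(t-\tau)\leq4-2\eps .
\]
This proves the first statement.

Now let $u_1$ be upper-level feasible. Since $|p(t)|\leq t/4$, every response has $|x(t)|\leq5t/4\leq5$. The responses $u_2\equiv\pm e$ give $|v_j\tp x(t)|=\alpha_j|p(t)\pm t|\leq t$, so they are legal. The constraints of Player~1 then imply
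\begin{equation}
\label{eq::small}
|p(t)|\leq6\eps\quad\text{for }t\geq1,\qquad|p(4)|\leq\eps .
\end{equation}
Suppose that $p\leq0$ on some edge $E_j$. We claim that $u_2\equiv v_j$ is legal. For $t\leq1$ we have $x(t)\in2B\subseteq\mathbb X_2(t)$. Let $t\geq1$. Since $p(t)\leq\dist(t,E_j)/4$,
\[
0\leq v_j\tp x(t)=t+\alpha_jp(t)\leq t+\dist(t,E_j).
\]
For $i\neq j$, condition~\eqref{eq::directions} and $|v_i+v_j|\geq6/5$ give $|v_i\tp v_j|\leq1-5\eps$. Together with~\eqref{eq::small}, this yields
\[
|v_i\tp x(t)|\leq(1-5\eps)t+\tfrac45\cdot6\eps\leq t ,
\]
which proves the claim. For this response, $m(x(4))\geq\alpha_jp(4)+\eps\geq\eps/5$. The same bound follows with $u_2\equiv-v_j$ if $p\geq0$ on $E_j$.

Hence a winning input takes both signs on every edge, and coloring $\tau$ according to whether $p(\tau)>0$ is proper. If no proper coloring exists, every upper-level feasible input has an edge of one of the two kinds above, so its worst-case cost is at least $\eps/5$.
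\eop

\begin{thm}
\label{thm::bits}
Let $n\geq3$. For every sufficiently small $\eps$ there is a game in $\mathcal G_n$, with polytopic state constraints and a constant Mayer term, for which every $\eps$-accurate certificate has $b=\Omega(1/\eps)$.
\end{thm}

\textbf{Proof.}
Place $N$ vertices in $[2,2.25]$ and $N$ vertices in $[2.75,3]$, and let the edges form a perfect matching between the two groups. As $n\geq3$, both the spacing of the vertices and~\eqref{eq::directions} permit $N=\Theta(1/\eps)$. In the constant-cost variant, the $2^N$ proper colorings give $\eps$-winning inputs that vanish on $[2.3,2.7]$. If the first part of one of them is followed by the second part of another, then $p$ has the same sign at both vertices of some edge, so the new input is not winning. Lemma~\ref{lem::splice} gives $b\geq N/2$.
\eop

Remark~\ref{rem::ocp} turns these bounds into bounds on the number of states.

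\begin{cor}
Let~\eqref{eq::ocp} be $\eps$-accurate with $R/\delta\leq\eps^{-O(1)}$. Then $d\log(1/\eps)$ is $\Omega(\eps^{-(1-2^{1-n})})$ for the game~\eqref{eq::ballgame}, and it is $\Omega(1/\eps)$ for the games of Theorem~\ref{thm::bits}.
\end{cor}

\subsection{Running time}

A certificate has to retain all $\eps$-winning inputs. This is what one needs if further costs or control constraints are to be added later, but a method might look for a single good input only. The next theorem covers such methods, too. An algorithm \emph{decides a game with margin $\eps$} if it answers yes whenever an $\eps$-winning input exists, and no whenever no winning input exists.

\begin{assum}
\label{ass::input}
The game is given by a string of length $\ell$, and $A$, $x_0$, and $T$ are rational. The functions $V[\mathbb U_i]$, $\sd(\cdot,\mathbb X_i(\cdot))$, and $m$ can be evaluated at rational arguments, with error $\delta$, in time polynomial in $\ell$, the length of the argument, and $1/\delta$.
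\end{assum}

The games~\eqref{eq::hypergame} with explicitly listed rational data satisfy this assumption. We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma~\cite{IPZ}: for some $c_0>0$, no algorithm decides 3-SAT in time $O(2^{c_0N})$, where $N$ is the number of variables plus the number of clauses.

\begin{thm}
\label{thm::time}
For every fixed $n\geq2$, deciding the games in $\mathcal G_n$ that satisfy Assumption~\ref{ass::input} with margin $\eps$ is NP-hard, even if $1/\eps$ is an integer given in unary and $m$ is constant. Under ETH there is a $c>0$ such that this problem cannot be solved in time
\[
2^{c/\sqrt\eps}\,\ell^{O(1)}\quad\text{if }n=2,\qquad\qquad 2^{c/\eps}\,\ell^{O(1)}\quad\text{if }n\geq3 .
\]
For convex $m$, the same lower bounds hold for computing a number in $[J,J+\eps]$, even if $u_1=0$ is known to be upper-level feasible.
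\end{thm}

\textbf{Proof.}
We use the standard reduction from 3-SAT to hypergraph coloring. The vertices are the literals and one extra vertex $*$. The edges are the pairs of opposite literals and the sets $C\cup\{*\}$, where $C$ is a clause. Reading the color of $*$ as false shows that a proper coloring exists if and only if the formula is satisfiable. There are $N$ edges and at most $2N+1$ vertices.

The construction~\eqref{eq::hypergame} has room for $\Omega(1/\eps)$ vertices and $\Omega(\eps^{-(n-1)/2})$ edges. We can thus take $1/\eps=\Theta(N^2)$ if $n=2$ and $1/\eps=\Theta(N)$ if $n\geq3$, and write down the game in polynomial time. By Proposition~\ref{prop::encode}, deciding its constant-cost variant with margin $\eps$ decides the formula. This proves the first two claims.

In~\eqref{eq::hypergame} itself, $u_1=0$ is upper-level feasible. We have $J\leq-\eps$ if the formula is satisfiable and $J\geq\eps/5$ otherwise. A number in $[J,J+\eps]$ is therefore positive exactly if the formula is unsatisfiable.
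\eop

\section{Approximations that match the lower bounds}
\label{sec::upper}

The next theorem shows that the worst-case orders found above cannot be raised, apart from logarithmic factors in the plane. It also shows that, for affine Mayer terms, they are caused by the presence of state constraints on both players.

\begin{thm}
\label{thm::upper}
Let $0<\eps\leq1/2$. Every game in $\mathcal G_n$ has an $\eps$-accurate certificate, on a grid with steps $O(\eps)$, whose size is
\begin{enumerate}
\item $b=O(1/\eps)$ in every dimension;
\item $b=O(\eps^{-1/2}\log^{5/2}(1/\eps))$ if $n=2$;
\item $b=O(\log(1/\eps))$ if $n=1$, or if $\mathbb X_2\equiv\mathbb R^n$, or if $\mathbb X_1\equiv\mathbb R^n$ and $m$ is affine.
\end{enumerate}
Under Assumption~\ref{ass::input}, the game can in each case be decided with margin $\eps$ in time $2^{O(b)}\ell^{O(1)}$, where $b$ is the stated bound.
\end{thm}

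Appendix~\ref{app::upper} contains the proof. The first certificate stores a rounded copy of the path of Player~1. The second one is the backward-forward splitting of~\cite{FVH} with suitably chosen polygons in place of ellipsoids. Hence this splitting is nearly optimal in the plane.

\subsection{A time-invariant illustration}

The constraints in Section~\ref{sec::lower} depend on time, but the planar bound does not rely on this. Consider a linear model of the seesaw mentioned in~\cite[Remark~1]{FVH},
\[
\ddot z+z=u_1+u_2,\qquad z(0)=\dot z(0)=0,\qquad|u_1|\leq\bar u,\quad|u_2|\leq1,
\]
with state $(z,\dot z)$, $T=3\pi$, and $m\equiv-1$. Player~1 must keep $z\geq-7$ and Player~2 must keep $z\leq7$. We cut both half-planes off by a square so large that no trajectory comes within distance one of its boundary.

\begin{prop}
If the constant $\bar u$ is sufficiently large, every $\eps$-accurate certificate for the seesaw has $b=\Omega(\eps^{-1/2})$ as $\eps\to0$.
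\end{prop}

\textbf{Proof.}
Write $z=p+w$ with $w(t)=\int_0^t\sin(t-\tau)u_2(\tau)\,\mathrm d\tau$. Then $|w(t)|\leq r(t):=\int_0^t|\sin\tau|\,\mathrm d\tau\leq6$. Moreover,
\begin{equation}
\label{eq::delay}
r(s+\pi)=r(s)+2\qquad\text{and}\qquad w(s)+w(s+\pi)\geq-2 ,
\end{equation}
because the contributions of $[0,s]$ cancel in the last sum.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[5\pi/4,7\pi/4]$ and equals one on $I=[4\pi/3,5\pi/3]$. Let $N=\lfloor(32\eps)^{-1/2}\rfloor$ and $\rho=1/(8N^2)\geq4\eps$. Divide $I$ into $N$ equal intervals with midpoints $s_i$. Let $\phi_i:\mathbb R\to[0,\rho]$ be a smooth bump supported in the $i$-th interval, with $\phi_i(s_i)=\rho$ and $|\ddot\phi_i|=O(\rho N^2)=O(1)$. For $S,S'\subseteq\{1,\dots,N\}$, put $\phi_S=\sum_{i\in S}\phi_i$ and
\[
p(t)=\chi(t)\left(7-r(t)\right)+\phi_S(t)-\chi(t-\pi)\left(7-r(t)-\rho/2\right)-\phi_{S'}(t-\pi).
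\]
The input $u_1=\ddot p+p$ is bounded by an absolute constant, which we take as $\bar u$. It vanishes on $[7\pi/4,9\pi/4]$, depends only on $S$ before this interval, and depends only on $S'$ after it.

Let $S'=S$. Condition~(a) holds with $w=0$. Outside $I+\pi$, every response has $z\geq p-r\geq-7+\rho/2$. For $s\in I$, the bound $z(s)\leq7+\eps$ gives $w(s)\leq r(s)-\phi_S(s)+\eps$. By~\eqref{eq::delay}, this implies $z(s+\pi)\geq-7+\rho/2-\eps\geq-7+\eps$. Thus, the input is $\eps$-winning.

If $i\in S'\setminus S$, let $u_2(\tau)=\operatorname{sign}\sin(s_i-\tau)$. Then $w(s_i+\pi)=-r(s_i+\pi)$, so $z(s_i+\pi)=-7-\rho/2$. It remains to check that this response is legal. Where $\phi_S=0$, we have $z\leq p+r\leq7$. If $\phi_S(s)>0$, then $\pi/(6N)\leq|s-s_i|\leq\pi/3$. For $\tau$ between $s-\pi$ and $s_i-\pi$, the signs of $u_2(\tau)$ and $\sin(s-\tau)$ are opposite. Therefore,
\[
r(s)-w(s)\geq2\left(1-\cos(s-s_i)\right)\geq\tfrac12(s-s_i)^2\geq\rho ,
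\]
and again $z(s)\leq7$. Lemma~\ref{lem::splice} gives $b\geq N/2$.
\eop

\section{Conclusion}
\label{sec::conclusion}

This paper has quantified how far the conservatism of backward-forward reachable set splitting can be reduced for open-loop linear games with convex data. With state constraints on both players and $n\geq3$, the best worst-case margin that a $b$-bit reformulation can reach is of order $1/b$. Under ETH, enumerating the paths of Player~1 is optimal up to the constant in the exponent. In the plane, polygonal splitting attains the optimal order $\eps^{-1/2}$ up to logarithmic factors. We have not determined whether these factors are necessary, nor whether the exponent $1-2^{1-n}$ is sharp for the game with concentric balls when $n\geq3$.

\begin{thebibliography}{99}

\bibitem{Bronshtein} E.~M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17:393--398, 1976.

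\bibitem{CQS} P.~Cardaliaguet, M.~Quincampoix, and P.~Saint-Pierre. Pursuit differential games with state constraints. \emph{SIAM J. Control Optim.}, 39:1615--1632, 2001.

\bibitem{DG} G.~Das and M.~T. Goodrich. On the complexity of optimization problems for 3-dimensional convex polyhedra and decision trees. \emph{Comput. Geom.}, 8:123--137, 1997.

\bibitem{Dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10:227--236, 1974.

\bibitem{FVH} X.~Feng, M.~E. Villanueva, and B.~Houska. Backward-forward reachable set splitting for state-constrained differential games. arXiv:1909.03568, 2019.

\bibitem{Fenwick} P.~M. Fenwick. A new data structure for cumulative frequency tables. \emph{Software: Practice and Experience}, 24:327--336, 1994.

\bibitem{GR} S.~Ghosh and P.~V. Reddy. Open-loop Stackelberg LQ difference games with coupled-affine inequality constraints: an exact OCP--LCS/LCQP reformulation. arXiv:2609.04928, 2026.

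\bibitem{HJS} P.~Hansen, B.~Jaumard, and G.~Savard. New branch-and-bound rules for linear bilevel programming. \emph{SIAM J. Sci. Stat. Comput.}, 13:1194--1217, 1992.

\bibitem{HMV} B.~Houska, M.~A. M\"uller, and M.~E. Villanueva. Polyhedral control design: theory and methods. arXiv:2412.13082, 2024.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63:512--530, 2001.

\bibitem{Isaacs} R.~Isaacs. \emph{Differential Games}. Wiley, 1965.

\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.

\bibitem{KV} A.~B. Kurzhanski and P.~Varaiya. Ellipsoidal techniques for reachability under state constraints. \emph{SIAM J. Control Optim.}, 45:1369--1394, 2006.

\bibitem{KN} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

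\bibitem{LG} C.~Le~Guernic and A.~Girard. Reachability analysis of hybrid systems using support functions. In \emph{Computer Aided Verification}, pages 540--554, 2009.

\bibitem{NS} O.~Nohadani and K.~Sharma. Optimization under decision-dependent uncertainty. \emph{SIAM J. Optim.}, 28:1773--1795, 2018.

\bibitem{PKGH} M.~Poss, J.~Kurtz, M.~Goerigk, and D.~Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm::upper}}
\label{app::upper}

We first pass to a polytopic game in discrete time, then construct tubes with short descriptions, and finally assemble the certificates.

\subsection{Discretization}

Write $x(t)=e^{At}(x_0+p(t)+w(t))$, where
\[
p(t)=\int_0^te^{-As}u_1(s)\,\mathrm ds\qquad\text{and}\qquad w(t)=\int_0^te^{-As}u_2(s)\,\mathrm ds .
\]
These functions are uniformly bounded and uniformly Lipschitz. Fix a rational cube $Z$, depending only on $n$ and $L$, that contains all points within distance $10$ of the possible values of $p+w$. The functions
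\[
g_i(t,z)=\max\left\{-1,\sd\left(e^{At}(x_0+z),\mathbb X_i(t)\right)\right\},\qquad g_0(z)=m\left(e^{AT}(x_0+z)\right),
\]
with $i=1,2$, are convex in $z$ and have Lipschitz constants $O(1)$ on $[0,T]\times Z$.

Let $1/\eta=\lceil c_1/\eps\rceil$ for a large constant $c_1$, and put
\[
K=\max\{10,\lceil T/\eta\rceil\},\qquad t_k=kT/K,\qquad\kappa=\eta/(2K).
\]
Let $W_{i,k}$ be a rational polytope that lies between the $\kappa$-neighborhood and the $2\kappa$-neighborhood of the convex set $\int_{t_{k-1}}^{t_k}e^{-As}\mathbb U_i\,\mathrm ds$. An \emph{$i$-path} is a sequence whose $k$-th increment lies in $W_{i,k}$. The samples of $p$ form a $1$-path starting at zero, and this remains true after rounding to the \emph{fine lattice} $(\kappa/n)\mathbb Z^n$. Conversely, every $1$-path starting at zero stays within $2K\kappa=\eta$ of the samples of some admissible $p$. The same statements hold for $w$ and $2$-paths.

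We say that a polytope $P\subseteq Z$ represents $\{g\leq\beta\}$ if
\[
Z\cap\{g\leq\beta-\eps/6\}\subseteq P\subseteq\{g\leq\beta+\eps/6\}.
\]
For $k=1,\dots,K$, choose rational polytopes $I_k$, $O_k$, and $D_k$ that represent
\[
\{g_2(t_k,\cdot)\leq-\eps/2\},\qquad\{g_2(t_k,\cdot)\leq\eps/2\},\qquad\{g_1(t_k,\cdot)\leq-\eps/2\},
\]
respectively. For $D_K$ we use $\max\{g_1(T,\cdot),g_0\}$ in place of $g_1(T,\cdot)$.

Since $n$ is fixed, all these polytopes can be computed in time polynomial in $\ell$ and $1/\eps$ under Assumption~\ref{ass::input}. For $W_{i,k}$, evaluate the support function by quadrature on a fine net of directions. To represent $\{g\leq\beta\}$, take the convex hull of those points of a fine grid in $Z$ at which the computed value of $g$ is at most $\beta$.

Given a sequence $\bar p_0,\dots,\bar p_K$, set $C_0=\{0\}$ and $C_k=O_k-\bar p_k$ for $k\geq1$. We call the sequence \emph{$r$-good} if
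\begin{enumerate}
\item[(a$'$)] some $2$-path with $w_0=0$ satisfies $\bar p_k+w_k\in I_k$ for all $k\geq1$, and
\item[(b$'$)] every $2$-path with $w_k\in C_k+rB$ for all $k\geq0$ satisfies $\bar p_k+w_k\in D_k$ for all $k\geq1$.
\end{enumerate}

\begin{lem}
\label{lem::discrete}
Let $|\bar p_k-p(t_k)|\leq2\eta$ for all $k$. If $u_1$ is $\eps$-winning, then $\bar p$ is $\eta$-good, and the path in~(a$'$) can be taken on the fine lattice. If $\bar p$ is $0$-good, then $u_1$ is winning.
\end{lem}

\textbf{Proof.}
We compare a response with its samples, rounded if necessary, and we compare a $2$-path with $|w_0|\leq\eta$ with a response whose samples are within $2\eta$ of it. In either case, $g_i(t,p(t)+w(t))$ and $g_i(t_k,\bar p_k+w_k)$ differ by $O(\eta)$ for $t\in[t_{k-1},t_k]$. The same holds for $g_0$ at the final time. We choose $c_1$ so large that these differences are at most $\eps/3$.

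Let $u_1$ be $\eps$-winning. The rounded samples of the response in~(a) have $g_2\leq-2\eps/3$, which gives~(a$'$). A path as in~(b$'$), with $r=\eta$, has $g_2\leq2\eps/3+O(\eta)$. After enlarging $c_1$, its response has $g_2\leq\eps$ at all times. By~(b), this response has $g_1,g_0\leq-\eps$. The path then has $g_1,g_0\leq-2\eps/3$, which gives~(b$'$).

Let $\bar p$ be $0$-good. The path in~(a$'$) has $g_2\leq-\eps/3$, so its response is legal. The samples of any legal response have $g_2\leq\eps/3$ and thus satisfy the premise of~(b$'$). Hence they have $g_1,g_0\leq-\eps/3$, and the response has $g_1,g_0\leq0$.
\eop

\subsection{Tubes with short descriptions}

In this subsection, $C_0,\dots,C_K$ and $W_1,\dots,W_K$ are arbitrary polytopes in a fixed cube. Put
\[
\Phi_k(S)=(S+W_k)\cap C_k\qquad\text{and}\qquad\Psi_k(S)=\Phi_k(S+\kappa B).
\]
Let $F_k^r$ be the set of endpoints of the sequences $w_0,\dots,w_k$ with $w_j-w_{j-1}\in W_j$ and $w_j\in C_j+rB$. Translating a whole sequence shows that
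\begin{equation}
\label{eq::inflate}
F_k^r+sB\subseteq F_k^{r+s},\qquad\Phi_k(F_{k-1}^r)\subseteq F_k^r,\qquad\Psi_k(F_{k-1}^r)\subseteq F_k^{r+\kappa}.
\end{equation}
A half-space $\{z\mid c\tp z\leq\beta\}$ is \emph{simple} if $c$ and $\beta$ have integer entries of $O(\log(1/\eps))$ bits. We allow $c=0$. If two convex subsets of a fixed cube have distance at least $\kappa$, some simple half-space contains the first and misses the second. To see this, round the coefficients of a hyperplane in the middle of a separating slab, and note that $\kappa=\Omega(\eps^2)$.

The next lemma is a rounded form of the usual propagation of half-spaces by costates.

\begin{lem}
\label{lem::chain}
Let $S$ be a convex subset of a fixed cube, and let $H_k$ be a half-space containing $\Psi_k\circ\dots\circ\Psi_{a+1}(S)$. Then there are simple half-spaces $H_a,\dots,H_{k-1}$ with $S\subseteq H_a$ and $\Phi_j(H_{j-1})\subseteq H_j$ for $a<j\leq k$.
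\end{lem}

\textbf{Proof.}
By backward induction it suffices to treat $a=k-1$. The set $Y=(C_k\setminus H_k)-W_k$ is convex and bounded, and a set $S'$ satisfies $\Phi_k(S')\subseteq H_k$ exactly if it misses $Y$. By assumption, $S+\kappa B$ misses $Y$. Hence some simple half-space contains $S$ and misses $Y$.
\eop

Simplifying a polygon at every step would add up $K$ approximation errors. We avoid this with the binary indexing of~\cite{Fenwick}.

\begin{lem}
\label{lem::tube}
Let $n\leq2$. There are sets $P_0,\dots,P_K$ with
\[
C_0\subseteq P_0,\qquad\Phi_k(P_{k-1})\subseteq P_k,\qquad P_k\subseteq F_k^\eta .
\]
Each of them is an intersection of two simple half-lines if $n=1$, and of $O(\eps^{-1/2}\log^{3/2}(1/\eps))$ simple half-planes if $n=2$.
\end{lem}

\textbf{Proof.}
For $n=1$, round the intervals $C_0$ and $\Phi_k(P_{k-1})$ outward to multiples of $\kappa$. By~\eqref{eq::inflate}, $P_k\subseteq F_k^{(k+1)\kappa}\subseteq F_k^\eta$.

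Let $n=2$, $h=1+\lfloor\log_2K\rfloor$, and $\theta=\eta/(2h+2)$, so that $\theta\geq2\kappa$. By Dudley's theorem~\cite{Dudley}, every convex body in a fixed square is contained in a polygon with $O(\theta^{-1/2})$ edges that lies within distance $\theta/2$ of it. Given a compact convex set $S$, apply this to $S+(\theta/2)B$. For each edge, separate $S$ by a simple half-plane from the part of a larger square beyond that edge, and add the four sides of this square. This gives an intersection $[S]$ of $O(\theta^{-1/2})$ simple half-planes with $S\subseteq[S]\subseteq S+\theta B$. We put $[\varnothing]=\varnothing$.

For $k\geq1$, let $k^-$ be obtained from $k$ by setting its lowest nonzero binary digit to zero. Define
\[
R_0=[C_0],\qquad R_k=\left[\Psi_k\circ\dots\circ\Psi_{k^-+1}(R_{k^-})\right].
\]
If $k$ has $s$ nonzero binary digits, induction and~\eqref{eq::inflate} give $R_k\subseteq F_k^{k\kappa+(s+1)\theta}\subseteq F_k^\eta$.

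Apply Lemma~\ref{lem::chain} to every half-plane $H_k$ defining $R_k$. This yields a chain $H_{k^-},\dots,H_k$ with $R_{k^-}\subseteq H_{k^-}$. Let $P_0=R_0$. For $j\geq1$, let $P_j$ be the intersection of the members $H_j$ of all chains with $k^-<j\leq k$. The chains with $k=j$ show that $P_j\subseteq R_j\subseteq F_j^\eta$.

Consider a half-plane $H_j$ defining $P_j$. Its predecessor $H_{j-1}$ either occurs in the definition of $P_{j-1}$ or, if $j-1=k^-$, contains $R_{j-1}$. In both cases it contains $P_{j-1}$. Thus, $\Phi_j(P_{j-1})\subseteq H_j$, and hence $\Phi_j(P_{j-1})\subseteq P_j$.

Finally, the intervals $(k^-,k]$ are distinct dyadic intervals, so at most $h$ of them contain $j$. Therefore $P_j$ uses $O(h\theta^{-1/2})$ half-planes.
\eop

\subsection{Complete proof of Theorem~\ref{thm::upper}}

In all cases, the label at $t_k$ contains a point $\hat p_k\in Z$ of the fine lattice, which takes $O(\log(1/\eps))$ bits. We require that $\hat p$ be a $1$-path starting at zero and that
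\begin{equation}
\label{eq::link}
\left|\hat p_k-\hat p_{k-1}-\int_{t_{k-1}}^{t_k}e^{-As}u_1(s)\,\mathrm ds\right|\leq\kappa .
\end{equation}
The rounded samples of $p$ satisfy these conditions, and the conditions imply $|\hat p_k-p(t_k)|\leq\eta$. The remaining parts of the labels certify that a sequence $\bar p$ within $\eta$ of $\hat p$ is $0$-good. By Lemma~\ref{lem::discrete}, the certificate is $\eps$-accurate if these parts can be chosen whenever $\bar p$ is $\eta$-good and~(a$'$) holds on the fine lattice.

\emph{Statement 1.} Let $\bar p$ consist of the samples of $p$ rounded to $(\eta/n)\mathbb Z^n$. Its increments are $O(\eta)$, so there are only $2^{O(K)}$ such sequences, as in~\cite{KT}. Every label stores the whole sequence. The conditions state that consecutive labels store the same sequence, that it is $0$-good, and that $|\bar p_k-\hat p_k|\leq\eta$. This takes $O(1/\eps)$ bits.

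In the other cases we take $\bar p=\hat p$ and $W_k=W_{2,k}$. We certify~(a$'$) by including the lattice point $w_k$ in the label. It remains to certify~(b$'$) with $r=0$.

\emph{Dimensions one and two.} The label contains two sets $P_k$ and $Q_k$ of the form given in Lemma~\ref{lem::tube}. For $k=1,\dots,K$ we require
\begin{gather*}
C_0\subseteq P_0,\qquad(P_{k-1}+W_k)\cap C_k\subseteq P_k,\\
C_K\subseteq Q_K,\qquad(Q_k-W_k)\cap C_{k-1}\subseteq Q_{k-1},\\
\hat p_k+(P_k\cap Q_k)\subseteq D_k .
\end{gather*}
Each condition involves at most two consecutive labels. A $2$-path with $w_k\in C_k$ for all $k$ stays in $P_k\cap Q_k$, so the conditions imply~(b$'$) with $r=0$. Conversely, let $\hat p$ be $\eta$-good. Choose $P_k$ by Lemma~\ref{lem::tube}, and choose $Q_k$ by the same lemma in reversed time. Concatenating a forward and a backward sequence shows that every point of $P_k\cap Q_k$ lies on a $2$-path with $w_j\in C_j+\eta B$ for all $j$. The last condition thus follows from~(b$'$). As each half-space takes $O(\log(1/\eps))$ bits, the labels have the stated sizes.

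\emph{The case $\mathbb X_2\equiv\mathbb R^n$.} We can take $O_k=Z$. Then~(b$'$) with $r=0$ reads $\hat p_k+W_1+\dots+W_k\subseteq D_k$, which is a condition on a single label.

\emph{The case $\mathbb X_1\equiv\mathbb R^n$ with affine $m$.} We can take $D_k=Z$ for $k<K$ and $D_K=Z\cap H$ with a simple half-space $H$. The label at $t_k$, for $k<K$, contains one simple half-space $H_k$. We put $H_K=H-\hat p_K$ and require $0\in H_0$ and $\Phi_k(H_{k-1})\subseteq H_k$. These conditions imply~(b$'$) with $r=0$. If $\hat p$ is $\eta$-good, then~\eqref{eq::inflate} gives
\[
\Psi_K\circ\dots\circ\Psi_1(\{0\})\subseteq F_K^\eta\subseteq H_K,
\]
and Lemma~\ref{lem::chain} supplies the half-spaces.

\emph{Running time.} Drop~\eqref{eq::link}, the only condition that mentions $u_1$. Each remaining condition concerns one label or two consecutive labels, and it can be checked by linear programming in time polynomial in $\ell$ and $1/\eps$. A consistent sequence of labels is a path through a graph with $K+1$ layers of at most $2^b$ vertices each. Its existence can be decided in time $2^{O(b)}\ell^{O(1)}$.

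If an $\eps$-winning input exists, so does such a sequence. If such a sequence exists, its $1$-path $\hat p$ stays within $\eta$ of the samples of $p$ for some admissible input. That input is winning by Lemma~\ref{lem::discrete}. Hence the search decides the game with margin $\eps$.
\eop

\end{document}
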